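# On the Dimension Needed to Realize Kullback-Leibler Divergences Between Multivariate Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known sharp bounds on Kullback-Leibler (KL) divergences among two or three Gaussians are independent of the dimension, and univariate Gaussians attain them. We ask how many dimensions the KL divergences among $m$ Gaussians can detect, and prove that the answer has order $m^{3/2}$. First, any $m$ Gaussians can be replaced by $m$ Gaussians of dimension at most $2m^{3/2}+3m$ with exactly the same pairwise KL divergences. Second, we construct $m$ Gaussians whose divergences cannot be reproduced in dimension below $\sqrt{2/27}\,m^{3/2}-m$. More generally, if $k\ge m$ of the divergences are prescribed, the worst-case dimension has order $\sqrt{mk}$. No bound on the divergences or on the covariance spectra is assumed. As applications, the set of attainable divergences is closed, Gaussian processes add nothing to it, and every dimension-free KL inequality can be checked in one explicit dimension.

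## 1 Introduction

KL divergence is a standard way to compare probability distributions in statistics, information theory and machine learning. For $n$-dimensional Gaussians $\mathcal N_i=\mathcal N(\mu_i,\Sigma_i)$ with positive definite covariances, it equals

$$
KL(\mathcal N_i\|\mathcal N_j)=\frac12\Big(\operatorname{Tr}(\Sigma_j^{-1}\Sigma_i)-\log\det(\Sigma_j^{-1}\Sigma_i)-n+(\mu_i-\mu_j)^\top\Sigma_j^{-1}(\mu_i-\mu_j)\Big).
$$

Although this is not a metric, the divergences among several Gaussians constrain one another. Zhang, Liu, Chen, Wang and Li [1] determined the extreme values of the reverse divergence given the forward one. They also proved a relaxed triangle inequality, whose sharp form was found by Xiao et al. [2]. None of these bounds involves $n$. In the extremal cases the means agree and the covariances differ in a single direction.

This suggests that a fixed number of Gaussians may be unable to reveal a high dimension through their divergences. For equal covariances this is clear. The divergences are then squared Euclidean distances, up to a factor, and $m$ points span at most $m-1$ dimensions. The argument fails for unequal covariances, since even two matrices can differ in all $n$ directions.

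We call the list of divergences among several Gaussians their *KL table*, and study three problems.

1. Is every KL table of $m$ Gaussians realized exactly in a dimension that depends only on $m$?
2. If so, how fast does this dimension grow? Is it linear in $m$, as in the Euclidean case?
3. What changes when only $k$ of the divergences matter, as in the optimization problems of [1], [2]?

We have not found these problems in the literature. The usual tools for exact dimension reduction rely on convexity, and the set of KL tables is not convex even for $m=2$ (Remark 1).

**Contributions.** Let $n^*(m)$ be the least dimension in which all KL tables of $m$ Gaussians can be realized. Let $n^*(m,k)$ be the corresponding worst-case dimension when $k$ divergences are prescribed.

1. We prove that $n^*(m)$ is finite and find its order. For all $m\ge2$,
$$\sqrt{2/27}\;m^{3/2}-m\;\le\; n^*(m)\;\le\;2m^{3/2}+3m .$$
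2. For $m\le k\le m(m-1)$, we prove
$$\tfrac1{52}\sqrt{mk}\;\le\; n^*(m,k)\;\le\;4\sqrt{mk}.$$
In comparison, $\sqrt{2k}$ dimensions suffice for $k$ Euclidean distances [3].
3. We deduce that the set of KL tables over all dimensions is closed. We give consequences for extremal problems, Gaussian processes and decidability.

Section 2 fixes notation and collects elementary facts. Sections 3 and 4 prove the upper and lower bounds. Applications are in Section 5, earlier work is discussed in Section 6, and Section 7 lists open questions.

## 2 Lemmas and Notations

**Definition 1.** Let $G$ be a directed graph on $\{1,\dots,m\}$ without loops or repeated arcs. Let $E$ be its arc set and $k=|E|\ge1$. The *KL table* on $G$ of Gaussians $\mathcal N_1,\dots,\mathcal N_m$ is the vector $(KL(\mathcal N_i\|\mathcal N_j))_{(i,j)\in E}$. We write $\mathcal K_n(G)$ for the set of tables of $n$-dimensional Gaussians, and put

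$$\mathcal K(G)=\bigcup_{n\ge1}\mathcal K_n(G),\qquad n^*(G)=\inf\{n\ge1:\mathcal K_n(G)=\mathcal K(G)\}.$$

Then $n^*(m)$ is $n^*(G)$ for the complete directed graph, and $n^*(m,k)$ is the maximum of $n^*(G)$ over graphs with $m$ vertices and $k$ arcs.

Appending an independent standard coordinate shows that $\mathcal K_n(G)\subseteq\mathcal K_{n+1}(G)$. If $G'$ is a subgraph of $G$, then $\mathcal K_n(G')$ is a coordinate projection of $\mathcal K_n(G)$, so $n^*(G')\le n^*(G)$.

Table 1 lists the remaining notation. Blocks of a matrix are allowed to have size zero.

**Table 1. Notations.**

| Symbol | Meaning |
|---|---|
| $\mathbb S^n$, $\mathbb S^n_{++}$ | real symmetric, and positive definite, $n\times n$ matrices |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, Frobenius norm of a matrix |
| $\phi(x)$ | $x-1-\log x$ |
| $F(A,B)$ | $2KL(\mathcal N(0,A)\Vert\mathcal N(0,B))$ |
| $\Lambda(S,V,C)$ | the block matrix in (1) |

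For positive definite $S,C$ and a rectangular matrix $V$ of matching size, define

$$
\Lambda(S,V,C)=\begin{pmatrix}S+VCV^\top&VC\\ CV^\top&C\end{pmatrix}. \tag{1}
$$

**Lemma 1.** *The following statements hold for positive definite matrices.*

*(a) $F(A,B)=\sum\phi(\lambda)$, summed over the eigenvalues of $B^{-1}A$. Thus $F(A,B)\ge0$, with equality only if $A=B$. Moreover, $F$ is additive over direct sums and invariant under simultaneous congruence.*

*(b) Every positive definite matrix partitioned into $2\times2$ blocks has the form (1), and*

$$
\Lambda(S,V,C)^{-1}=\begin{pmatrix}S^{-1}&-S^{-1}V\\-V^\top S^{-1}&C^{-1}+V^\top S^{-1}V\end{pmatrix}. \tag{2}
$$

*With $Y=V-V'$,*

$$
F\big(\Lambda(S,V,C),\Lambda(S',V',C')\big)=F(S,S')+F(C,C')+\operatorname{Tr}(S'^{-1}YCY^\top). \tag{3}
$$

*(c) Every table in $\mathcal K_n(G)$ is realized by centered Gaussians of dimension $n+1$.*

*(d) If $A=I+uu^\top$ with $\|u\|=1$, then*

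$$F(A,\Sigma)=F(I,\Sigma)+u^\top\Sigma^{-1}u-\log2,\qquad F(\Sigma,A)=F(\Sigma,I)-\tfrac12u^\top\Sigma u+\log2 .$$

*(e) If $F(A,I)=\phi(2)$ and $F(I,A)=\phi(1/2)$, then $A=I+uu^\top$ for a unit vector $u$.*

*(f) If $H^{-1}=\frac12(A^{-1}+B^{-1})$, then for every $X$,*

$$F(X,A)+F(X,B)=2F(X,H)+F(H,A)+F(H,B).$$

*(g) Fix $n$ and $L$, and suppose $G$ is connected when directions are ignored. The tuples of $n$-dimensional Gaussians with $\mathcal N_m=\mathcal N(0,I)$ and all table entries at most $L$ form a compact set. For every $G$, the set $\mathcal K_n(G)$ is closed.*

*Proof.* See Appendix A. $\square$

These facts are elementary or known. Part (c) uses the embedding of Calvo and Oller [5], part (e) is an equality case of [1, Theorem 1], and part (f) is the centroid identity for Bregman divergences [6]. We also need the rank bound of Barvinok and Pataki.

**Proposition 1** ([3], [4]). *If $k$ linear equations in a symmetric matrix have a positive semidefinite solution, then they have one of rank $h$ with $h(h+1)/2\le k$.*

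We apply it to equations solved by the identity matrix, and write the low-rank solution as $RR^\top$. Thus, for any $Q_1,\dots,Q_k\in\mathbb S^q$, there is a matrix $R$ with at most $\sqrt{2k}$ columns such that

$$\operatorname{Tr}(R^\top Q_aR)=\operatorname{Tr}Q_a\qquad(1\le a\le k). \tag{4}$$

## 3 Upper Bound on the Dimension

**Theorem 1.** *For every directed graph $G$ with $m$ vertices and $k$ arcs,*

$$n^*(G)\le2\sqrt{(m-1)k}+2\sqrt{2k}.$$

*In particular, $\mathcal K(G)$ is closed, $n^*(m,k)\le4\sqrt{mk}$, and $n^*(m)\le2m^{3/2}+3m$.*

**Overview of proof of Theorem 1.** Differences of means need few dimensions. We therefore move as much of the table as possible into the means, and show that what remains in the covariances has low rank.

1. *Deforming the covariances.* We find a common deformation of all covariances whose second-order effect on a divergence is a quadratic form in $\Sigma_i-\Sigma_j$ (Lemma 2).
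2. *Counting directions.* If the span of the differences contains a matrix of rank $\rho$, the resulting form is positive on a subspace of dimension at least $\rho^2/(4(m-1))$ (Lemma 3).
3. *Optimizing.* At an optimum, such a subspace has dimension at most $k$. This bounds $\rho$ (Lemma 4).
4. *Compressing the other coordinates.* All covariances agree, as quadratic forms, on a subspace of codimension $\rho$. Proposition 1 shrinks that subspace.

**Lemma 2.** *Let $A,B\in\mathbb S^n_{++}$, $M\in\mathbb S^n$ and $\Delta=A-B$. As $t\to0$,*

$$F(A-tAMA,\;B-tBMB)=F(A,B)-t\operatorname{Tr}(M\Delta B^{-1}\Delta)-\frac{t^2}2\operatorname{Tr}(M\Delta M\Delta)+O(t^3).$$

*Proof.* Denote the two arguments by $A_t$ and $B_t$. Since $B_t=B(I-tMB)$, we have $B_t^{-1}=B^{-1}+tM+t^2MBM+O(t^3)$. Up to terms of order $t^3$,

$$
\begin{aligned}
\operatorname{Tr}(B_t^{-1}A_t)&=\operatorname{Tr}(B^{-1}A)+t\operatorname{Tr}(MA-MAB^{-1}A)+t^2\operatorname{Tr}(MBMA-MAMA),\\
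-\log\det A_t&=-\log\det A+t\operatorname{Tr}(MA)+\tfrac{t^2}2\operatorname{Tr}(MAMA),\\
\log\det B_t&=\log\det B-t\operatorname{Tr}(MB)-\tfrac{t^2}2\operatorname{Tr}(MBMB).
\end{aligned}
$$

Add the three lines and use $\Delta B^{-1}\Delta=AB^{-1}A-2A+B$. $\square$

The next proof normalizes a tuple of matrices by minimizing a norm over its orbit. This device comes from Kempf and Ness [7] and from operator scaling [8].

**Lemma 3.** *Let $B_1,\dots,B_l\in\mathbb S^n$, and suppose their span contains a matrix of rank $\rho$. Then the quadratic form*

$$\mathcal Q(M)=\sum_{a=1}^l\operatorname{Tr}(MB_aMB_a)$$

*is positive definite on a subspace of $\mathbb S^n$ of dimension at least $\rho^2/(4l)$.*

*Proof.* Assume $\rho\ge1$, and let $B=\sum_a\theta_aB_a$ have rank $\rho$. Restricting $\mathcal Q$ to matrices supported on the range of $B$ replaces each $B_a$ by its compression to that range. So we may assume that $n=\rho$ and that $B$ is invertible. Let $\nu$ be the number of positive eigenvalues of $\mathcal Q$.

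**Step 1.** Let $\mathcal O$ be the closure of the set of tuples $(P^\top B_aP)_{a\le l}$ with $\det P=1$. The form attached to such a tuple is $M\mapsto\mathcal Q(PMP^\top)$, which also has $\nu$ positive eigenvalues. Positive eigenvalues persist under small perturbations. Hence the form attached to any tuple in $\mathcal O$ has at most $\nu$ of them.

Choose $(X_a)\in\mathcal O$ minimizing $\sum_a\|X_a\|^2$. This tuple is nonzero, because $\det\sum_a\theta_aX_a=\det B\ne0$. The set $\mathcal O$ is invariant under congruences of determinant one. So for every traceless $Z\in\mathbb S^n$,

$$0=\frac{d}{dt}\Big|_{t=0}\sum_a\|e^{tZ}X_ae^{tZ}\|^2=4\operatorname{Tr}\Big(Z\sum_aX_a^2\Big).$$

Thus $\sum_aX_a^2$ is a positive multiple of $I$. A common rescaling does not change the signs of the eigenvalues, so we may assume $\sum_aX_a^2=I$.

**Step 2.** The form attached to $(X_a)$ is represented by the self-adjoint map $\Phi(M)=\sum_aX_aMX_a$ on $\mathbb S^n$. Every square matrix satisfies $|\operatorname{Tr}Y^2|\le\|Y\|^2$. Therefore

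$$|\operatorname{Tr}(M\Phi(M))|\le\sum_a\|X_aM\|^2=\|M\|^2,$$

and the eigenvalues $\lambda_j$ of $\Phi$ lie in $[-1,1]$.

On $\mathbb S^n$, the map $M\mapsto YMY^\top$ has trace $\frac12\big((\operatorname{Tr}Y)^2+\operatorname{Tr}Y^2\big)$. Taking $Y=X_a$ and summing gives $\sum_j\lambda_j\ge n/2$. Taking $Y=X_aX_b$ gives

$$\sum_j\lambda_j^2\;\ge\;\frac12\sum_a(\operatorname{Tr}X_a^2)^2-\frac12\sum_{a,b}\|X_aX_b\|^2\;\ge\;\frac{n^2}{2l}-\frac n2 .$$

The last step uses Cauchy-Schwarz and the identities $\sum_a\operatorname{Tr}X_a^2=\sum_{a,b}\operatorname{Tr}(X_a^2X_b^2)=n$.

The function $(\lambda+\lambda^2)/2$ is at most $0$ on $[-1,0]$ and at most $1$ on $(0,1]$. Hence

$$\nu\ge\frac12\sum_j(\lambda_j+\lambda_j^2)\ge\frac{n^2}{4l}.\qquad\square$$

**Lemma 4.** *Let $G$ be connected, let $\Sigma_1^0,\dots,\Sigma_m^0\in\mathbb S^n_{++}$, and put $d_{ij}=F(\Sigma_i^0,\Sigma_j^0)$. For every $\varepsilon>0$ there are $\Sigma_1,\dots,\Sigma_m\in\mathbb S^n_{++}$ with $\Sigma_m=I$, and $x_1,\dots,x_m\in\mathbb R^m$, such that:*

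*(a) $\big|F(\Sigma_i,\Sigma_j)+\|x_i-x_j\|^2-d_{ij}\big|\le\varepsilon$ for all $(i,j)\in E$;*

*(b) every matrix in the span of the $\Sigma_i-I$ has rank at most $2\sqrt{(m-1)k}$.*

*Proof.* For $\eta>0$, consider the following problem in the variables $\Sigma_i\in\mathbb S^n_{++}$ and $x_i\in\mathbb R^m$:

$$\text{minimize}\quad\Psi=\frac12\sum_Ec_{ij}^2-\eta\sum_E\|x_i-x_j\|^2,\qquad c_{ij}=F(\Sigma_i,\Sigma_j)+\|x_i-x_j\|^2-d_{ij}.$$

**Step 1: a minimizer exists and satisfies (a).** The choice $\Sigma_i=\Sigma_i^0$, $x_i=0$ gives $\Psi=0$. Since $F\ge0$, we have $\|x_i-x_j\|^2\le c_{ij}+d_{ij}$. So every point with $\Psi\le0$ satisfies

$$\sum_E(c_{ij}-\eta)^2\le k\eta^2+2\eta\sum_Ed_{ij}. \tag{5}$$

The function $\Psi$ is invariant under a common congruence of the $\Sigma_i$ and a common translation of the $x_i$. We may therefore normalize $\Sigma_m=I$ and $x_m=0$. The numbers $(c_{ij}+d_{ij})/2$ form the KL table of the Gaussians $\mathcal N((0,x_i),\Sigma_i\oplus I_m)$. By (5) and Lemma 1(g), the normalized points with $\Psi\le0$ form a nonempty compact set. Hence $\Psi$ has a global minimizer that is normalized.

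For small $\eta$, inequality (5) gives (a). Fix such an $\eta$ and such a minimizer.

**Step 2: varying the means.** Since $x_m=0$, some unit vector $w\in\mathbb R^m$ is orthogonal to every $x_i$. For real $y_1,\dots,y_m$, replace $x_i$ by $x_i+ty_iw$. This adds $t^2(y_i-y_j)^2$ to $\|x_i-x_j\|^2$, so $\Psi$ changes by

$$t^2\sum_E(c_{ij}-\eta)(y_i-y_j)^2+O(t^4).$$

By minimality, $\sum_Ec_{ij}(y_i-y_j)^2\ge\eta\sum_E(y_i-y_j)^2$. As $G$ is connected, the left side is positive definite on $\{y_m=0\}$. Thus there is an invertible $(m-1)\times(m-1)$ matrix $W$ with

$$\sum_Ec_{ij}(y_i-y_j)^2=\sum_{a=1}^{m-1}\Big(\sum_{i=1}^{m-1}W_{ai}y_i\Big)^2\qquad(y_m=0). \tag{6}$$

Put $B_a=\sum_iW_{ai}(\Sigma_i-I)$ and $\Delta_{ij}=\Sigma_i-\Sigma_j$. The $B_a$ have the same span as the $\Sigma_i-I$. For fixed $M$, the map $(X,Y)\mapsto\operatorname{Tr}(MXMY)$ is symmetric and bilinear. Comparing coefficients in (6) therefore gives

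$$\sum_Ec_{ij}\operatorname{Tr}(M\Delta_{ij}M\Delta_{ij})=\sum_{a=1}^{m-1}\operatorname{Tr}(MB_aMB_a)=\mathcal Q(M). \tag{7}$$

**Step 3: varying the covariances.** The subspace

$$\mathcal M=\{M\in\mathbb S^n:\operatorname{Tr}(M\Delta_{ij}\Sigma_j^{-1}\Delta_{ij})=0\text{ for all }(i,j)\in E\}$$

has codimension at most $k$. For $M\in\mathcal M$ and small $t$, replace every $\Sigma_i$, including $\Sigma_m$, by $\Sigma_i-t\Sigma_iM\Sigma_i$. By Lemma 2, the residual $c_{ij}$ changes by $-\frac{t^2}2\operatorname{Tr}(M\Delta_{ij}M\Delta_{ij})+O(t^3)$. By (7), $\Psi$ changes by $-\frac{t^2}2\mathcal Q(M)+O(t^3)$.

Minimality gives $\mathcal Q\le0$ on $\mathcal M$. A subspace on which $\mathcal Q$ is positive definite meets $\mathcal M$ only in $0$, so its dimension is at most $k$. If the span of the $B_a$ contains a matrix of rank $\rho$, Lemma 3 now gives $\rho^2/(4(m-1))\le k$. This proves (b). $\square$

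**Main proof of Theorem 1.** The set $\mathcal K_n(G)$ is the product of the corresponding sets for the components of $G$, and the claimed bound increases with $m$ and $k$. So assume that $G$ is connected. Put

$$n_0=\big\lfloor2\sqrt{(m-1)k}+2\sqrt{2k}\big\rfloor .$$

Take $D\in\mathcal K(G)$ and $\varepsilon>0$. By Lemma 1(c), Lemma 4 applies with $d_{ij}=2D_{ij}$. Let $\Sigma_i$ and $x_i$ be the resulting matrices and vectors. Let $B$ have maximal rank $\rho$ in the span of the $\Sigma_i-I$. Choose orthonormal coordinates in which $B=B_0\oplus0$, with $B_0$ invertible of size $\rho$.

We use an observation of Flanders [9]. If $X$ belongs to the span, then $B+tX$ has rank at most $\rho$. For small $t$ its upper left block is invertible, so its Schur complement vanishes:

$$tX_{22}-t^2X_{21}(B_0+tX_{11})^{-1}X_{12}=0 .$$

Dividing by $t$ and letting $t\to0$ gives $X_{22}=0$. Hence the lower right block of every $\Sigma_i$ is the identity, and $\Sigma_i=\Lambda(S_i,V_i,I)$ with $S_i$ of size $\rho$. By (3),

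$$F(\Sigma_i,\Sigma_j)=F(S_i,S_j)+\operatorname{Tr}Q_{ij},\qquad Q_{ij}=(V_i-V_j)^\top S_j^{-1}(V_i-V_j).$$

Apply (4) to the $k$ matrices $Q_{ij}$ to obtain $R_1$. Apply it to the $k$ matrices $(x_i-x_j)(x_i-x_j)^\top$ to obtain $R_2$. The Gaussians

$$\widetilde{\mathcal N}_i=\mathcal N\big((0,\,R_2^\top x_i),\;\Lambda(S_i,V_iR_1,I)\oplus I\big)$$

have dimension at most $\rho+2\sqrt{2k}$, and hence at most $n_0$. By (3) and (4),

$$2KL(\widetilde{\mathcal N}_i\|\widetilde{\mathcal N}_j)=F(\Sigma_i,\Sigma_j)+\|x_i-x_j\|^2\qquad((i,j)\in E).$$

So each entry of their table is within $\varepsilon/2$ of that of $D$. Since $\varepsilon$ is arbitrary and $\mathcal K_{n_0}(G)$ is closed, $D\in\mathcal K_{n_0}(G)$. Thus $\mathcal K(G)=\mathcal K_{n_0}(G)$, which is closed.

The two simplified bounds follow from $\sqrt{m-1}+\sqrt2\le\sqrt{3m}$ and from $k\le m^2$. $\square$

**Remark 1.** The set $\mathcal K(G)$ need not be convex. For $m=2$, both $(0,0)$ and $\frac12(\phi(2),\phi(1/2))$ are tables. A table strictly between them would force all eigenvalues in the proof of Lemma 1(e) to be less than $2$. The ratio of its entries would then be less than $\phi(2)/\phi(1/2)$, a contradiction.

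## 4 Lower Bound on the Dimension

We now show that the order of growth in Theorem 1 cannot be improved.

**Theorem 2.** *Let $r,T\ge1$ be integers and $p=r(r+1)/2$. There is a directed graph with $p+2T$ vertices and at most $13pT$ arcs, and a table on it, with the following properties. The table is realized by centered Gaussians of dimension $r(T+1)$. Every realization, with arbitrary means, has dimension at least $r(T+1)-1$.*

*Consequently, for $m\ge2$ and $m\le k\le m(m-1)$,*

$$n^*(m)\ge\sqrt{2/27}\;m^{3/2}-m,\qquad n^*(m,k)\ge\tfrac1{52}\sqrt{mk}.$$

**Overview of proof of Theorem 2.** We spend about $r^2/2$ Gaussians once. After that, every two further Gaussians force $r$ new dimensions.

1. *Building probes.* The equality case of the asymmetry bound of [1] forces $p$ covariances to be rank-one perturbations of $I$. Divergences to and from them read off an $r\times r$ block of any other covariance and of its inverse.
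2. *Forcing new directions.* We prescribe blocks for $\Sigma_t$ that require coupling to $r$ further directions. Comparison with a matrix $\Gamma_{t-1}$, which records the directions used so far, forces $r$ new ones (Lemma 6).
3. *Updating the record.* Two more divergences force $\Gamma_t$ to be the harmonic mean of $\Gamma_{t-1}$ and $\Sigma_t$.

**Notations.** A *frame* of length $t$ is a sequence $J=(J_1,\dots,J_t)$ of $r\times q$ matrices with $J_sJ_{s'}^\top=\delta_{ss'}I_r$. Its $rt$ rows are orthonormal, so $q\ge rt$. For a frame of length at least $t$, define

$$H_t=\sum_{s=1}^tJ_s,\qquad C_t=\Big(I_q+\sum_{s=1}^t2^{s-t}J_s^\top J_s\Big)^{-1},$$

$$\Gamma_t[J]=\Lambda(I_r,H_t,C_t)\quad(t\ge0),\qquad\Sigma_t[J]=\Lambda(I_r,H_{t-1}+2J_t,I_q)\quad(t\ge1).$$

In particular $\Gamma_0[J]=I$. We omit $[J]$ when the frame is clear. The $J_s^\top J_s$ are mutually orthogonal projections of rank $r$, so

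$$I-C_t=\sum_{s=1}^t\frac{J_s^\top J_s}{1+2^{t-s}}. \tag{8}$$

Hence the numbers $\alpha_t=F(I,C_t)$ and $\beta_t=F(C_t,I)$ depend only on $r$ and $t$.

**Lemma 5.** *Let $J$ be a frame of length $t\ge1$.*

*(a) $\Gamma_t^{-1}=\frac12(\Gamma_{t-1}^{-1}+\Sigma_t^{-1})$.*

*(b) The values of $F$ among $\Gamma_0,\dots,\Gamma_t,\Sigma_1,\dots,\Sigma_t$ do not depend on $J$ or on $q$.*

*(c) For $X=\Sigma_t$, the upper left $r\times r$ blocks satisfy*

$$X_{11}=(t+4)I_r,\qquad(X^{-1})_{11}=I_r, \tag{9}$$

*and*

$$F(X,I)=(t+3)r,\qquad F(X,\Gamma_{t-1})=\alpha_{t-1}+4r,\qquad F(\Gamma_{t-1},X)=\beta_{t-1}+4r. \tag{10}$$

*Proof.* (a) The middle arguments of $\Lambda$ in $\Gamma_{t-1}$ and $\Sigma_t$ are $H_t-J_t$ and $H_t+J_t$. By (2), the average of the two inverses has upper blocks $I_r$ and $-H_t$. Its lower right block is

$$\tfrac12(C_{t-1}^{-1}+I)+J_t^\top J_t+H_t^\top H_t=C_t^{-1}+H_t^\top H_t .$$

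These are the blocks of $\Gamma_t^{-1}$.

(b) An orthogonal change of the last $q$ coordinates sends the rows of the frame to the first $rt$ standard basis vectors of $\mathbb R^q$. Each of the matrices then becomes a fixed matrix of size $r(t+1)$ in direct sum with $I_{q-rt}$. Now apply Lemma 1(a).

(c) The matrix $V=H_{t-1}+2J_t$ satisfies $VV^\top=(t+3)I_r$, and (8) gives $J_tC_{t-1}=J_t$. Substitute these into (1), (2) and (3). $\square$

The key step is the converse of part (c).

**Lemma 6.** *Let $J$ be a frame of length $t-1\ge0$ consisting of $r\times q$ matrices. Suppose $X\in\mathbb S^{r+q}_{++}$ satisfies (9) and (10), with $\Gamma_{t-1}=\Gamma_{t-1}[J]$. Then $J$ extends to a frame of length $t$ for which $X=\Sigma_t[J]$.*

*Proof.* Write $X=\Lambda(S,V,C)$. By (1), (2) and (9), we have $S=I_r$ and $VCV^\top=(t+3)I_r$. Formula (3) gives $F(X,I)=F(C,I)+(t+3)r$. So the first equation in (10) forces $C=I$, and $VV^\top=(t+3)I_r$.

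Put $Y=V-H_{t-1}$. By (3), the other two equations in (10) read

$$\operatorname{Tr}(YY^\top)=4r,\qquad\operatorname{Tr}(YC_{t-1}Y^\top)=4r .$$

Subtracting and using (8), we obtain

$$\sum_{s=1}^{t-1}\frac{\|YJ_s^\top\|^2}{1+2^{t-1-s}}=0 .$$

Thus $YJ_s^\top=0$ for all $s<t$. It follows that $(t+3)I_r=VV^\top=(t-1)I_r+YY^\top$, so $YY^\top=4I_r$. The matrix $J_t=Y/2$ is the required extension. $\square$

**Main proof of Theorem 2.**

**Step 1: the table.** Fix a frame $J$ of length $T$ with $q=rT$. Let $\mathbf e_a$ be the standard basis vectors of $\mathbb R^{r(T+1)}$, and put

$$u_a=\mathbf e_a\quad(1\le a\le r),\qquad u_{ab}=(\mathbf e_a+\mathbf e_b)/\sqrt2\quad(1\le a<b\le r).$$

For each of these $p$ vectors $u_\gamma$, define the *probe* $A_\gamma=I+u_\gamma u_\gamma^\top$. The vertices are the $p+2T$ centered Gaussians with covariances

$$A_\gamma,\qquad\Gamma_0,\dots,\Gamma_{T-1},\qquad\Sigma_1,\dots,\Sigma_T .$$

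We use the following arcs.

- (i) Both arcs between $\Gamma_0$ and each probe.
- (ii) For $a<b$, the arcs $(A_a,A_b)$, $(A_{ab},A_a)$ and $(A_{ab},A_b)$.
- (iii) For $1\le t\le T$, both arcs between $\Sigma_t$ and each of $\Gamma_0$, $\Gamma_{t-1}$ and the probes.
- (iv) For $1\le t<T$, the arcs $(\Gamma_t,\Gamma_{t-1})$ and $(\Gamma_t,\Sigma_t)$.

There are at most $5p+(2p+6)T\le13pT$ arcs. Let $D$ be the table of these Gaussians.

Suppose that $D$ is realized in dimension $n$. By Lemma 1(c), it is realized by centered Gaussians of dimension $n+1$. Denote their covariances by $A'_\gamma$, $\Gamma'_t$ and $\Sigma'_t$, and normalize $\Gamma_0'=I$.

**Step 2: the probes.** The arcs (i) and Lemma 1(e) give $A'_\gamma=I+u'_\gamma u_\gamma'^\top$ with unit vectors $u'_\gamma$. By Lemma 1(d),

$$F(A'_\gamma,A'_\delta)=\phi(2)+\log2-\tfrac12\big(1+(u_\gamma'^\top u'_\delta)^2\big).$$

The arcs (ii) therefore give $u_a'^\top u'_b=0$ and $(u_{ab}'^\top u'_a)^2=(u_{ab}'^\top u'_b)^2=\frac12$. After an orthogonal change of coordinates,

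$$u'_a=\mathbf e_a,\qquad u'_{ab}=(\pm\mathbf e_a\pm\mathbf e_b)/\sqrt2 .$$

Write $n+1=r+q'$, where $q'\ge0$.

By Lemma 1(d), the arcs (iii) determine the quadratic forms of $\Sigma'_t$ and its inverse on the probe vectors. They agree with those of the original matrices:

$$u_\gamma'^\top\Sigma'_tu'_\gamma=t+4,\qquad u_\gamma'^\top\Sigma_t'^{-1}u'_\gamma=1 .$$

The vectors $u'_a$ fix the diagonal entries of the two upper left blocks. The vectors $u'_{ab}$ then force the off-diagonal entries to vanish, whatever the signs. So $X=\Sigma'_t$ satisfies (9).

**Step 3: induction.** Let $1\le t\le T$. Suppose we have a frame $J'$ of length $t-1$, consisting of $r\times q'$ matrices, with $\Gamma'_{t-1}=\Gamma_{t-1}[J']$. For $t=1$ the empty frame has this property.

By the arcs (iii) and Lemma 5(c), $X=\Sigma'_t$ satisfies (10). Lemma 6 extends $J'$ to length $t$, with $\Sigma'_t=\Sigma_t[J']$.

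If $t<T$, put $\widehat\Gamma=\Gamma_t[J']$. Lemma 5(a) and Lemma 1(f) give

$$F(\Gamma'_t,\Gamma'_{t-1})+F(\Gamma'_t,\Sigma'_t)=2F(\Gamma'_t,\widehat\Gamma)+F(\widehat\Gamma,\Gamma'_{t-1})+F(\widehat\Gamma,\Sigma'_t).$$

By the arcs (iv), the left side equals $F(\Gamma_t,\Gamma_{t-1})+F(\Gamma_t,\Sigma_t)$. By Lemma 5(b), so does the sum of the last two terms on the right. Hence $F(\Gamma'_t,\widehat\Gamma)=0$, that is, $\Gamma'_t=\Gamma_t[J']$.

The induction produces a frame of length $T$. Thus $q'\ge rT$, and

$$n\ge r(T+1)-1\ge rT .$$

The two numerical bounds follow by choosing $r$ and $T$, as done in Appendix B. $\square$

**Remark 2.** The construction has two further properties.

1. It is rigid. The proof shows that every centered realization is obtained from the original $\Gamma_t$ and $\Sigma_t$ by adding a common identity block and applying a common congruence.
2. It is stable under small errors. Since $\mathcal K_n(G)$ is closed, all tables sufficiently close to $D$ also need dimension at least $r(T+1)-1$.

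## 5 Applications

In this section $n_m=\lfloor2m^{3/2}+3m\rfloor$.

### 5.1 Dimension-Free Inequalities

The problems solved in [1] and [2] optimize one divergence under constraints on one or two others. Our theorems apply to any number of Gaussians and constraints.

**Corollary 1.** *(a) A relation among the pairwise KL divergences of $m$ Gaussians holds in every dimension if it holds in dimension $n_m$.*

*(b) For each $n<\sqrt{2/27}\,m^{3/2}-m$, some quadratic inequality in these divergences holds in all dimensions up to $n$ but fails in general.*

*(c) Constrain the table on a connected graph to lie in a compact set, and assume that this constraint is feasible. Then every continuous function of all the pairwise divergences attains its supremum over all dimensions, and does so in dimension $n_m$.*

*Proof.* Part (a) is Theorem 1. For (b), Theorem 2 gives a table $D$ on the complete graph that lies outside the closed set $\mathcal K_n$. So for some $\delta>0$, the inequality $\sum_{i\ne j}(KL(\mathcal N_i\|\mathcal N_j)-D_{ij})^2\ge\delta$ holds on $\mathcal K_n$ and fails at $D$. For (c), Theorem 1 reduces the problem to dimension $n_m$. There the normalized feasible set is compact by Lemma 1(g). $\square$

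### 5.2 Gaussian Processes

**Corollary 2.** *Let $P_1,\dots,P_m$ be the laws, on the product $\sigma$-algebra, of real Gaussian processes with a common index set. If all $KL(P_i\|P_j)$ are finite, then they are the pairwise divergences of $m$ Gaussians of dimension $n_m$.*

*Proof.* Relative entropy is the supremum of its values on finite partitions drawn from any generating algebra [10]. Apply this to the cylinder sets. It shows that $KL(P_i\|P_j)$ is the increasing limit of the divergences between finite-dimensional marginals.

On each finite set of indices, the $m$ marginals are mutually absolutely continuous. They therefore share an affine support, on which they are nondegenerate Gaussians. By Theorem 1, their table lies in the closed set $\mathcal K_{n_m}$, and so does the limit. $\square$

### 5.3 Decidability

Theorem 1 removes the quantifier over the dimension from statements about KL tables.

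**Corollary 3.** *There is an algorithm that decides whether a given polynomial inequality with rational coefficients in the symmetrized divergences $KL(\mathcal N_i\|\mathcal N_j)+KL(\mathcal N_j\|\mathcal N_i)$ holds for Gaussians of all dimensions. If Schanuel's conjecture is true, the same holds for the directed divergences.*

*Proof.* It suffices to consider dimension $n_m$. The logarithms cancel in a symmetrized divergence, which leaves a rational function of the parameters. The inequality is then a first-order sentence about the ordered real field, whose theory is decidable [11]. For directed divergences it is a sentence about the real exponential field, whose theory is decidable under Schanuel's conjecture [12]. $\square$

## 6 Related Work

The closest results are [1] and [2]. They solve particular extremal problems for two and three Gaussians in closed form, using the Lambert $W$ function. Theorem 1 gives no closed forms, but it covers the whole joint range for any $m$. Theorem 2 shows that univariate configurations, and even configurations of dimension $O(m)$, do not exhaust that range. Arrays of KL divergences between two-dimensional covariance models are related to hyperbolic distance geometry in [13], where the dimension is fixed in advance.

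Exact reductions are classical when convexity is available. Barvinok [3] treats $k$ prescribed Euclidean distances. Ball [14] shows that $m$ points of $L_p$ embed isometrically in dimension $\binom m2$. Harremoës and Vajda [15] and Guntuboyina, Saha and Schiebinger [16] reduce joint ranges of $f$-divergences to small alphabets. Those reductions range over all distributions and do not preserve Gaussianity. Approximate dimension reduction for divergences on the probability simplex is studied in [17].

For tables of traces of noncommuting matrices, a finite dimension bound can fail. Slofstra [18] proved that the set of finite-dimensional quantum correlations is not closed. Musat and Rørdam [19] proved the same for the second-order moments of eleven or more unitaries in finite-dimensional algebras with a tracial state. Theorem 1 shows that Gaussian KL tables behave differently, although they are built from the similar quantities $\operatorname{Tr}(\Sigma_j^{-1}\Sigma_i)$.

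Two further ideas in our proofs have precedents. The form (6) plays the role of a positive semidefinite stress in rigidity theory [20]. Kwan and Wigderson [21] combine matrix scaling with Sylvester's law to bound the inertia of weighted adjacency matrices, and Lemma 3 is an argument of the same kind for completely positive maps.

## 7 Conclusion

The pairwise KL divergences of $m$ Gaussians can always be realized in dimension $O(m^{3/2})$, and this order is sometimes necessary. With $k\ge m$ prescribed divergences, the order is $\sqrt{mk}$. Thus the dimension independence found for two and three Gaussians extends to every relation among finitely many, once the dimension exceeds this threshold.

Three questions remain open. The leading constants $\sqrt{2/27}$ and $2$ do not match. The proof of Theorem 1 uses a global minimizer and a limit, so it does not give an efficient algorithm for the reduction. Finally, the reduction does not preserve diagonal covariances, and we do not know the correct order for that class.

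## Appendix A: Proof of Lemma 1

(a) The matrix $B^{-1}A$ is similar to the positive definite matrix $B^{-1/2}AB^{-1/2}$, and $\phi\ge0$ vanishes only at $1$. A simultaneous congruence changes $B^{-1}A$ by a similarity. All claims now follow from the closed form of the divergence.

(b) Let $C$ be the lower right block, $VC$ the upper right block, and $S$ the Schur complement of $C$. Then

$$\Lambda(S,V,C)=U_V(S\oplus C)U_V^\top,\qquad U_V=\begin{pmatrix}I&V\\0&I\end{pmatrix}.$$

This gives (2) and $\det\Lambda(S,V,C)=\det S\det C$. Congruence by $U_{-V'}$ turns the left side of (3) into $F(\Lambda(S,Y,C),S'\oplus C')$. Its trace term is $\operatorname{Tr}(S'^{-1}(S+YCY^\top))+\operatorname{Tr}(C'^{-1}C)$, which proves (3).

(c) Replace $\mathcal N(\mu_i,\Sigma_i)$ by $\mathcal N(0,\Lambda(\Sigma_i,\mu_i,1))$ and use (3).

(d) Substitute $A^{-1}=I-\frac12uu^\top$ and $\det A=2$ into the definition of $F$.

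(e) Taylor's formula gives $\phi(e^y)=y^2\int_0^1(1-\tau)e^{\tau y}\,d\tau$. Hence, for $\lambda\ne1$,

$$\frac{\phi(\lambda)}{\phi(1/\lambda)}=\frac{\int_0^1(1-\tau)\lambda^{\tau}\,d\tau}{\int_0^1(1-\tau)\lambda^{-\tau}\,d\tau},$$

and the right side is strictly increasing on $(0,\infty)$. Each eigenvalue $\lambda$ of $A$ satisfies $\phi(\lambda)\le\phi(2)$, so $\lambda\le2$. Therefore

$$\phi(\lambda)\le\frac{\phi(2)}{\phi(1/2)}\,\phi(1/\lambda),$$

with equality only for $\lambda\in\{1,2\}$. By hypothesis, the sums of the two sides over all eigenvalues are equal. So every eigenvalue is $1$ or $2$. Since $F(A,I)=\phi(2)$, exactly one equals $2$.

(f) In $F(X,A)+F(X,B)-2F(X,H)$, all terms involving $X$ cancel. Evaluate the resulting constant at $X=H$.

(g) The function $\phi$ tends to infinity at $0$ and at $\infty$. So there is $\kappa=\kappa(L)\ge1$ with $\kappa^{-1}\Sigma_j\preceq\Sigma_i\preceq\kappa\Sigma_j$ on every arc. Following paths from vertex $m$ gives $\kappa^{-m}I\preceq\Sigma_i\preceq\kappa^mI$ for all $i$. The mean term then gives $\|\mu_i-\mu_j\|^2\le2L\kappa^m$ on every arc, so the means are bounded. The constraints are closed, which proves compactness.

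Every realization can be normalized by an invertible affine map without changing its table. For connected $G$, a convergent sequence in $\mathcal K_n(G)$ therefore has realizations with a convergent subsequence, and its limit lies in $\mathcal K_n(G)$. For general $G$, take the product over components. $\square$

## Appendix B: Choice of Parameters in Theorem 2

The graph of Section 4 has $n^*\ge rT$, and adding vertices or arcs cannot decrease $n^*$.

**The bound on $n^*(m)$.** The claimed bound is negative for $m\le13$, so let $m\ge14$. Put

$$z=\sqrt{2m/3},\qquad r=\lfloor z\rfloor,\qquad T=\lfloor(m-p)/2\rfloor .$$

Then $3\le z\le m/2$ and $p\le m/3+z/2$. Hence $T\ge m/3-z/4-1/2\ge1$ and $p+2T\le m$. We obtain

$$n^*(m)\ge(z-1)\Big(\frac m3-\frac z4-\frac12\Big)=\frac{zm}3-\frac m2-\frac z4+\frac12\ge\sqrt{2/27}\;m^{3/2}-m .$$

**The bound on $n^*(m,k)$.** For $m\le12$ we have $\sqrt{mk}<52$, and the bound follows from $n^*\ge1$. For $m\ge13$, put $r=\lfloor\sqrt{k/m}\rfloor$ and $T=\lfloor m/13\rfloor$. Both are at least $1$.

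Since $p\le r^2\le k/m$, the graph has at most $13pT\le k$ arcs. Since $r^2\le m$, it has at most $(m+\sqrt m)/2+2m/13\le m$ vertices. Therefore

$$n^*(m,k)\ge rT\ge\frac12\sqrt{\frac km}\cdot\frac m{26}=\frac{\sqrt{mk}}{52}.\qquad\square$$
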